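\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\1}{\mathbf{1}}

\title{A Short Proof of Convergence for Input-Output Neural Jump ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input-output Neural Jump ODEs learn the conditional expectation of one process from irregular and incomplete observations of another. The main theorem of \citet{heiss} states that loss minimizers converge to this optimal filter as the model grows. Existing proofs approximate the filter and its time derivative separately and then control the errors outside of truncation sets. We first replace the filter by a smooth function of finitely many signature terms, and we differentiate only this function. The rest is dominated convergence. The model is unchanged, and the filter no longer needs to have a derivative. We also make explicit two conditions that the original argument uses tacitly, and show by examples that neither can be omitted.
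\end{abstract}

\section{Introduction}

In finance and medicine, a hidden quantity often has to be estimated from measurements that arrive at irregular times and have missing entries. The best estimate in mean square is the conditional expectation given the measurements made so far. Computing it requires the law of the system, which is rarely known.

Neural Jump ODEs (NJODEs) learn this estimate from data. Their latent state follows a neural ODE between observations and is updated by a second network at each observation. \citet{heiss} introduced the input-output version (IO NJODE), in which the observed process $U$ may differ from the target $V$. Their Theorem~4.4 states that the minimal loss converges to the loss of the conditional expectation $\hat V$, that $\hat V$ is the unique optimum, and that the model output converges to it. The purpose of this work is to give a simpler proof.

\subsection{Contribution}

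Since the model is an ODE, it is natural to fit its vector field to the time derivative of $\hat V$. This turns out to be unnecessary, because the loss involves only the values of the output. Our proof consists of three short lemmas.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item The excess loss is a squared $L^2$-distance to $\hat V$ (Lemma~\ref{lem:orth}).
\item In this distance, $\hat V$ is close to a smooth, compactly supported function $\phi$ of finitely many model inputs (Lemma~\ref{lem:smooth}).
\item Every such $\phi$ is a bounded pointwise limit of model outputs (Lemma~\ref{lem:net}).
\end{enumerate}
We need no compact sets of paths, no approximation or uniqueness theorem for signatures, no correcting networks and no tail estimates. Apart from the density of neural networks on compact sets, only textbook analysis and probability enter. As a by-product, three hypotheses disappear: differentiability of the filter in time (with its integrability condition), continuity of the filter in the observed path, and the moment bound on $U$.

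Read literally, the original statement needs two repairs. The identity defining $\hat V$ must also hold at the observation times, see \eqref{eq:def}. Moreover, conclusions about \emph{unobserved} output coordinates need a condition on the masks, see \eqref{eq:mask}. Section~\ref{sec:examples} gives counterexamples to the unrepaired statement and explains why nothing established by the original argument is lost.

\subsection{Related Work}

NJODEs and their convergence theory are due to \citet{herrera}. \citet{knt} added path dependence through signatures, and \citet{andersson} treated noisy and dependent observations. The orthogonal decomposition of the loss, the device of drawing an observation time at random, and the final Cauchy--Schwarz estimate all come from this line of work. We prove what we use of them. \citet{knt} also remark that no derivative is needed if a network approximates a continuous filter directly, without the ODE. Here we keep the ODE.

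The proof of \citet{heiss} approximates the filter and its derivative uniformly on compact sets of bounded variation paths. It then subtracts two further networks, fitted with respect to two push-forward measures, to control the error outside these sets. The closest later work is \citet{klt}, who treat function-valued processes and remove the continuity assumption by using the recurrent state in place of signatures. They still require a square-integrable generalized derivative, approximate the filter and this derivative in two different $L^2$-spaces, and estimate remainders outside truncation sets. These steps are absent from our proof. They also point out that the error right at an observation time can only be controlled on observed coordinates. Example~\ref{ex:mask} is a concrete instance of their remark.

The recovery of a time-augmented path from the polynomial moments in its signature is a known idea; see \citet{cuchiero} and the inversion formulas of \citet{barancikova}. We use a simple form of it in Lemma~\ref{lem:smooth}. For $L^p$-approximation by \emph{linear} signature functionals under integrability conditions, see \citet{ceylan}. Nonlinear functions suffice for us, so no such conditions arise.

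\section{Problem Setting}

We recall the framework of \citet{heiss}. Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $1$-norm and $\odot$ is the coordinate-wise product.

\subsection{Processes, Observation Times and Masks}

Let $Z=(U,V)$ be a c\`adl\`ag process on $[0,T]$ with values in $\R^{d_U}\times\R^{d_V}$, defined on $(\Omega,\mathcal F,\P)$. It is observed at random times $0=t_0<t_1<\dots<t_n\le T$, where $n\ge1$ is random as well. For $k>n$ we put $t_k=\infty$ and give every process the value $0$ at $t_k$ and $t_k-$. The random mask $M_k=(M_k^U,M_k^V)\in\{0,1\}^{d_U+d_V}$ marks the coordinates that are seen at $t_k$. We write $\Ob:=\sigma(n,t_k,M_k: k\ge0)$ and $\tau(t):=\max\{t_k:t_k\le t\}$.

\subsection{Information $\sigma$-algebras}

Let $O_k:=(t_k,M_k,M_k^U\odot U_{t_k})$. The $\sigma$-algebra $\A_t$ is generated by the $O_k$ with $t_k\le t$. The stopped and pre-stopped $\sigma$-algebras are
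\[
\A_{t_k}=\sigma(O_0,\dots,O_k),\qquad \A_{t_k-}=\sigma(O_0,\dots,O_{k-1},t_k).
\]
Let $\D$ be the space of $\R^{d_V}$-valued c\`adl\`ag processes adapted to $(\A_t)$. As usual, $\eta_s$ is $\A_s$-measurable for $\eta\in\D$ and $s\in\{t_k-,t_k\}$. Leaving out the output masks gives the input information
\[
\mathcal I_k:=\sigma(t_i,M_i^U,M_i^U\odot U_{t_i}: i\le k).
\]

\subsection{Notation and Assumptions}

The target is the conditional expectation process $\hat V$. Its defining identity is understood to hold at fixed times and at observation times:
\begin{equation}\label{eq:def}
\hat V_s=\E[V_s\mid\A_s]\qquad\text{for } s\in[0,T] \text{ and for } s\in\{t_k-,t_k\},\ k\ge1 .
\end{equation}
If $(V_t)_{t\le T}$ is uniformly integrable, the second part follows from the first (Appendix~\ref{app}). The general case is discussed in Section~\ref{sec:left}.

The interpolated observation path $\tilde U^{\le t}:[0,T]\to\R^{2d_U+1}$ is defined as follows. Its value at $t_k\le t$ lists the latest observed value of each input coordinate, the number of observations of each input coordinate so far, and the time $t_k$. It is linear between these times and constant after $\tau(t)$. We view it in the space $BV^c$ of continuous paths of bounded variation, normed by $|x_0|$ plus the total variation of $x$.

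The following assumptions are in force from now on. Each is contained in the standing assumptions of \citet{heiss}.

\begin{assumption}\label{a:ind}
$U_0$ is fully observed, and $Z$ is independent of $\Ob$.
\end{assumption}
\begin{assumption}\label{a:jump}
$V_{t_k-}=V_{t_k}$ almost surely for every $k\ge1$.
\end{assumption}
\begin{assumption}\label{a:int}
$\E[n]<\infty$ and $\E\big[\frac1n\sum_{k=1}^n|V_{t_k}|^2\big]<\infty$.
\end{assumption}
\begin{assumption}\label{a:F}
$\hat V_t=F(t,\tau(t),\tilde U^{\le\tau(t)})$ for a Borel function $F:[0,T]^2\times BV^c\to\R^{d_V}$ that is continuous in its first argument.
\end{assumption}

By Assumption~\ref{a:int} and Cauchy--Schwarz, each $V_{t_k}$, $k\ge1$, is integrable. By Assumption~\ref{a:F}, $\hat V\in\D$ and
\begin{equation}\label{eq:F}
\hat V_{t_k}=F(t_k,t_k,\tilde U^{\le t_k}),\qquad \hat V_{t_k-}=F(t_k,t_{k-1},\tilde U^{\le t_{k-1}})\qquad(1\le k\le n).
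\end{equation}

\begin{definition}
For $k\ge1$ with $\P(n\ge k)>0$ and $\eta,\zeta\in\D$, define the pseudo-metrics
\begin{align*}
d_k(\eta,\zeta)&:=\E\big[\,|\eta_{t_k-}-\zeta_{t_k-}|_1+|\eta_{t_k}-\zeta_{t_k}|_1 \,\big|\, n\ge k\big],\\
\tilde d_k(\eta,\zeta)&:=\E\big[\,|M_k^V\odot(\eta_{t_k-}-\zeta_{t_k-})|_1+|M_k^V\odot(\eta_{t_k}-\zeta_{t_k})|_1 \,\big|\, n\ge k\big].
\end{align*}
\end{definition}

\section{The Input-Output Neural Jump ODE Model}

The truncated signature $\pi_r(x)$ of $x\in BV^c$ is the vector of all iterated integrals
\[
\int_{0<u_1<\dots<u_l<T}dx^{i_1}_{u_1}\cdots dx^{i_l}_{u_l},\qquad 0\le l\le r .
\]
It does not change when a constant is subtracted from $x$. We collect the main inputs of the model in
\[
S^r_t:=\big(\tau(t),\,U_0,\,\pi_r(\tilde U^{\le\tau(t)})\big)\in\R^{q_r}.
\]
This process is constant between observations.

Let $\tilde{\mathcal N}$ be a class of feedforward networks with Lipschitz activations. As in \citet{heiss}, it contains the affine maps and approximates every continuous function uniformly on compact sets. The latter holds for any continuous non-polynomial activation \citep{leshno}. A \emph{bounded output network} is a map $\Gamma_\gamma\circ\tilde f$, where $\tilde f\in\tilde{\mathcal N}$ and $\Gamma_\gamma$ is the projection onto the ball $\{|y|\le\gamma\}$. The radius $\gamma>0$ counts as a weight.

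\begin{definition}[IO NJODE]
Let $f,\rho$ be bounded output networks and $g\in\tilde{\mathcal N}$, with combined weights $\theta$. Starting from $H_{0-}=0$, the model of signature level $m$ is
\begin{align*}
H_{t_k}&=\rho(H_{t_k-},S^m_{t_k},a_{t_k}) &&\text{for } 0\le k\le n,\\
dH_t&=f(H_t,t,S^m_t,a_t)\,dt &&\text{away from observation times},\\
G^\theta_t&=g(H_t).
\end{align*}
The auxiliary input $a_t$ consists of the running maximum of $\tilde U^{\le t}$, the number of observations and their smallest gap up to time $t$.
\end{definition}

We have $G^\theta\in\D$. Let $\Theta_m$ be the set of weights of level-$m$ models whose widths, depths and weight norms are at most $m$. Any fixed model is represented in $\Theta_m$ for all large $m$, since the additional signature terms can be given weight zero. The main theorem uses no other property of $\Theta_m$.

\subsection{Objective Functions}

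For a c\`adl\`ag $\R^{d_V}$-valued process $\eta$, put
\[
\|\eta\|^2:=\E\Big[\frac1n\sum_{k=1}^n\big(|M_k^V\odot\eta_{t_k-}|^2+|M_k^V\odot\eta_{t_k}|^2\big)\Big]\in[0,\infty].
\]
By Assumption~\ref{a:jump}, the objective functions of \citet{heiss} can be written as
\[
\Psi(\eta)=\|V-\eta\|^2\quad(\eta\in\D),\qquad L(\theta)=\Psi(G^\theta).
\]
The empirical objective $\hat L_N$ replaces the expectation in $L$ by the average over $N$ independent samples.

\section{Convergence Guarantees}

All approximations take place on one probability space. Draw $\omega$ according to $\P$, and then draw one of the $2n$ instants $t_1-,t_1,\dots,t_n-,t_n$ uniformly. Let $\mu$ be the resulting law on $\Omega\times\mathbb N\times\{-,+\}$. Evaluated at the drawn instant, a c\`adl\`ag process $\eta$ becomes a random variable, and
\begin{equation}\label{eq:mu}
\E_\mu\big[|\eta|^2\big]=\E\Big[\frac1{2n}\sum_{k=1}^n\big(|\eta_{t_k-}|^2+|\eta_{t_k}|^2\big)\Big]\ \ge\ \tfrac12\|\eta\|^2 .
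\end{equation}

\subsection{Convergence of the Theoretical Objective Function}

We begin with the orthogonal decomposition of the loss.

\begin{lemma}\label{lem:orth}
We have $\hat V\in L^2(\mu)$, $\Psi(\hat V)<\infty$, and
\[
\Psi(\eta)=\Psi(\hat V)+\|\eta-\hat V\|^2\qquad\text{for all }\eta\in\D .
\]
\end{lemma}

\begin{proof}
Fix $k\ge1$ and $s\in\{t_k-,t_k\}$. Let $\Ob_s\subseteq\A_s\cap\Ob$ be generated by the times and masks that occur in $\A_s$. For $A\in\A_s$, the variable $(V_s-\hat V_s)\1_A$ is $\sigma(Z)\vee\Ob_s$-measurable. For $B\in\Ob$, Assumption~\ref{a:ind} gives $\P(B\mid\sigma(Z)\vee\Ob_s)=\P(B\mid\Ob_s)$. Hence, by \eqref{eq:def},
\[
\E\big[(V_s-\hat V_s)\1_A\1_B\big]=\E\big[(V_s-\hat V_s)\1_A\,\P(B\mid\Ob_s)\big]=0 .
\]
The sets $A\cap B$ form a $\pi$-system generating $\A_s\vee\Ob$, so
\begin{equation}\label{eq:enlarge}
\hat V_s=\E[V_s\mid\A_s\vee\Ob].
\end{equation}
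Since $n$ is $\Ob$-measurable, Jensen's inequality and Assumptions~\ref{a:jump} and~\ref{a:int} give $\E_\mu[|\hat V|^2]\le\E_\mu[|V|^2]<\infty$. In particular $\Psi(\hat V)<\infty$.

The weight $w:=\1_{\{k\le n\}}M_k^V/\sqrt n$ is bounded and $\Ob$-measurable. By \eqref{eq:enlarge}, $w\odot\hat V_s$ is the orthogonal projection of $w\odot V_s\in L^2(\P)$ onto the $\A_s\vee\Ob$-measurable variables. As $w\odot\eta_s$ is measurable in this sense,
\[
\E\big[|w\odot(V_s-\eta_s)|^2\big]=\E\big[|w\odot(V_s-\hat V_s)|^2\big]+\E\big[|w\odot(\hat V_s-\eta_s)|^2\big],
\]
where both sides are infinite if $w\odot\eta_s\notin L^2(\P)$. Now sum over $s$ and $k$.
\end{proof}

Next, we replace $\hat V$ by a smooth function of finitely many inputs.

\begin{lemma}\label{lem:smooth}
$\hat V$ lies in the $L^2(\mu)$-closure of the set of processes $t\mapsto\phi(t,S^r_t)$ with $r\ge1$ and $\phi\in C_c^\infty(\R^{1+q_r};\R^{d_V})$.
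\end{lemma}

\begin{proof}
Let $x=\tilde U^{\le\tau(t)}$. Its time coordinate is $u\mapsto u\wedge\tau(t)$, and its derivative $\dot x$ is a step function that vanishes after $\tau(t)$. Integrating $l$ times against the time coordinate and then once against $x^j$ shows that the moments
\[
\int_0^T\frac{u^l}{l!}\,\dot x^j_u\,du,\qquad 0\le l<r,
\]
are entries of $\pi_r(x)$. Let $P_r$ be the orthogonal projection in $L^2([0,T])$ onto the polynomials of degree less than $r$, applied coordinate-wise. Then $P_r\dot x$ is a linear function of these moments. Since $x_0=(U_0,1,\dots,1,0)$, the path
\[
x^{(r)}:=x_0+\int_0^{\,\cdot}(P_r\dot x)_u\,du
\]
is a deterministic affine function of $S^r_t$. Polynomials are dense in $L^2([0,T])$, so
\[
\|x^{(r)}-x\|_{BV}\le\sqrt T\,\|P_r\dot x-\dot x\|_{L^2([0,T])}\to0 .
\]

Let $\xi_r$ be the process $(t,S^r_t)$ evaluated at the drawn instant. The $\sigma$-algebras $\sigma(\xi_r)$ increase with $r$; let $\mathcal S$ be the $\sigma$-algebra they generate. We have just written the argument of $F$ in \eqref{eq:F} as a pointwise limit of continuous functions of $\xi_r$. Pointwise limits of measurable maps into a metric space are measurable, so $\hat V$ is $\mathcal S$-measurable. By martingale convergence \citep[see][]{kallenberg},
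\[
h_r(\xi_r):=\E_\mu[\hat V\mid\xi_r]\ \longrightarrow\ \E_\mu[\hat V\mid\mathcal S]=\hat V\qquad\text{in }L^2(\mu).
\]
Finally, $C_c^\infty$ is dense in $L^2(\nu)$ for every finite Borel measure $\nu$ on a Euclidean space. Apply this to $h_r$ and the law $\nu$ of $\xi_r$.
\end{proof}

The networks now only have to reproduce a bounded smooth function and its bounded derivative.

\begin{lemma}\label{lem:net}
For $\phi\in C_c^\infty(\R^{1+q_r};\R^{d_V})$, the process $t\mapsto\phi(t,S^r_t)$ is an $L^2(\mu)$-limit of IO NJODE outputs.
\end{lemma}

\begin{proof}
Let $\gamma>0$ bound $|\phi|$ and $|\partial_t\phi|$. Choose networks that approximate $z\mapsto\phi(z_1,z)$ and $\partial_t\phi$ within $1/l$ on the balls of radius $l$, and compose them with $\Gamma_\gamma$. This gives bounded output networks $\rho_l$ and $f_l$. They are bounded by $\gamma$ and converge pointwise to these two functions, because $\Gamma_\gamma$ is continuous and fixes their values.

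Use $\rho_l$ and $f_l$ in the model, with weight zero on the inputs $H$ and $a$, and take $g=\operatorname{id}$. The first entry of $S_t^r$ is $\tau(t)$, so by dominated convergence the output satisfies
\[
G^l_t=\rho_l(S^r_t)+\int_{\tau(t)}^tf_l(u,S^r_t)\,du
\ \longrightarrow\
\phi(\tau(t),S^r_t)+\int_{\tau(t)}^t\partial_t\phi(u,S^r_t)\,du=\phi(t,S^r_t).
\]
The same holds at $t_k-$, with $(t,\tau(t),S^r_t)$ replaced by $(t_k,t_{k-1},S^r_{t_{k-1}})$. Since $|G^l|\le\gamma(1+T)$, the convergence also holds in $L^2(\mu)$.
\end{proof}

We can now prove the main result, which corresponds to Theorem~4.4 and Corollary~4.8 of \citet{heiss}.

\begin{theorem}\label{thm:main}
Let $\theta_m\in\Theta_m$ minimize $L$ over $\Theta_m$, or more generally let $L(\theta_m)-\inf_{\Theta_m}L\to0$. Let $k$ range over the positive integers with $\P(n\ge k)>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $L(\theta_m)\to\min_{\eta\in\D}\Psi(\eta)=\Psi(\hat V)$ as $m\to\infty$.
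\item A process $\eta\in\D$ minimizes $\Psi$ if and only if $\tilde d_k(\eta,\hat V)=0$ for all $k$. Moreover, $\tilde d_k(G^{\theta_m},\hat V)\to0$ for all $k$.
\item Fix $k$, and suppose that for some $\sigma$-algebra $\mathcal G\supseteq\mathcal I_k$ and some $c>0$,
\begin{equation}\label{eq:mask}
\P(M^V_{k,j}=1\mid\mathcal G)\ge c\quad\text{on }\{k\le n\},\qquad 1\le j\le d_V .
\end{equation}
Then $d_k(G^{\theta_m},\hat V)\to0$, and $d_k(\eta,\hat V)=0$ for every minimizer $\eta$ such that $\eta_{t_k-}$ and $\eta_{t_k}$ are $\mathcal G$-measurable.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} The loss. Let $\varepsilon>0$. By Lemmas~\ref{lem:smooth} and~\ref{lem:net} and by \eqref{eq:mu}, some model satisfies $\|G^\theta-\hat V\|^2<\varepsilon$. It is represented in $\Theta_m$ for all large $m$. For these $m$, Lemma~\ref{lem:orth} gives
\[
\Psi(\hat V)=\min_{\D}\Psi\le\inf_{\Theta_m}L\le\Psi(\hat V)+\varepsilon .
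\]
This proves (i).

\textbf{Step 2:} Observed coordinates. Apply Cauchy--Schwarz to the $2d_V$ terms in $\tilde d_k$, and then to the factorization $1=\sqrt n\cdot n^{-1/2}$. Together with Lemma~\ref{lem:orth}, this gives for $\eta\in\D$
\[
\P(n\ge k)^2\,\tilde d_k(\eta,\hat V)^2\le2d_V\,\E[n]\,\|\eta-\hat V\|^2=2d_V\,\E[n]\,\big(\Psi(\eta)-\Psi(\hat V)\big).
\]
The right-hand side is zero for a minimizer and tends to zero for $\eta=G^{\theta_m}$. Conversely, if $\tilde d_k(\eta,\hat V)=0$ for all $k$, then $\|\eta-\hat V\|=0$. This proves (ii).

\textbf{Step 3:} All coordinates. Let $s\in\{t_k-,t_k\}$ and $e:=\1_{\{k\le n\}}|\eta_{s,j}-\hat V_{s,j}|$. If $e$ is $\mathcal G$-measurable, then \eqref{eq:mask} gives $\E[M^V_{k,j}\,e]\ge c\,\E[e]$. Both $\hat V_s$ and $G^\theta_s$ are $\mathcal I_k$-measurable. Hence $d_k(\eta,\hat V)\le\tilde d_k(\eta,\hat V)/c$ for all processes in (iii), and (ii) completes the proof.
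\end{proof}

\begin{rem}\label{rem:mask}
If the outputs are always observed, \eqref{eq:mask} holds with $\mathcal G=\mathcal F$, and uniqueness in $d_k$ holds in all of $\D$. Otherwise, suppose that $c:=\min_j\P(M^V_{k,j}=1)>0$. If $M_k^V$ is independent of $(t_i,M_i^U)_{i\le k}$, then \eqref{eq:mask} holds with $\mathcal G=\mathcal I_k$ by Assumption~\ref{a:ind}. If $M_k^V$ is independent of $\A_{t_k-}$, then Step~3 with $\mathcal G=\A_{t_k-}$ and $s=t_k-$ removes the mask from the left-limit term for every $\eta\in\D$. This gives (ii) in the form of the metric adopted by \citet{klt}.
\end{rem}

\subsection{Convergence of the Monte Carlo Approximation}

For completeness, we deduce Theorem~4.5 of \citet{heiss} by the usual argument. We use the uniform law of large numbers \citep[Theorem~2]{jennrich}: averages of i.i.d.\ random continuous functions on a compact subset of a Euclidean space converge uniformly to their mean almost surely, provided that their supremum norm is integrable. The activation function is fixed here.

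\begin{cor}
Let $\theta_{m,N}$ minimize $\hat L_N$ over $\Theta_m$. Almost surely, for every $m$, we have $\hat L_N\to L$ uniformly on $\Theta_m$, and both $L(\theta_{m,N})$ and $\hat L_N(\theta_{m,N})$ tend to $\inf_{\Theta_m}L$. Moreover, there is an increasing random sequence $(N_m)$ such that Theorem~\ref{thm:main} almost surely applies to $\theta_m=\theta_{m,N_m}$.
\end{cor}

\begin{proof}
The set $\Theta_m$ is a finite union of bounded subsets of Euclidean spaces, one for each architecture. Pass to their closures, setting $\Gamma_0:=0$. The networks are locally Lipschitz jointly in weights and inputs. By Gronwall's lemma and induction on $k$, $G^\theta_{t_k-}$ and $G^\theta_{t_k}$ are therefore continuous in $\theta$. Since $|H|\le m(1+T)$, the outputs are bounded by a constant depending only on $m$. By Assumption~\ref{a:int}, the loss of one sample thus has an integrable supremum over $\theta$. Hence $\epsilon_{m,N}:=\sup_{\Theta_m}|\hat L_N-L|\to0$ almost surely. Both $L(\theta_{m,N})$ and $\hat L_N(\theta_{m,N})$ are within $2\epsilon_{m,N}$ of $\inf_{\Theta_m}L$. Finally, put $N_0:=0$ and let $N_m$ be the first $N>N_{m-1}$ with $\epsilon_{m,N}\le1/m$.
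\end{proof}

\section{Examples Delimiting the Statement}\label{sec:examples}

This section is not needed for the proof. It shows that \eqref{eq:def} and \eqref{eq:mask} cannot be dropped. In both examples $T=1$, $n=1$, $t_1=1$, $d_U=d_V=1$ and $U=0$. All assumptions of \citet{heiss}, read literally, are satisfied.

\subsection{Unobserved Output Coordinates}

The original statement uses $d_k$. It assumes only that $M_k$ is independent of $n$ and of each $t_l$, and that $\P(M^V_{k,j}=1)>0$.

\begin{example}\label{ex:mask}
Let $V=0$ and $M_1=(B,B)$, where $B$ is uniform on $\{0,1\}$. Take $f=0$ and $g=\operatorname{id}$. Let $\rho$ return the current time minus the increment of the counting coordinate, which is a first-level signature entry, and use $\gamma=1$. Then $G_t=0$ for $t<1$ and $G_1=1-B$. This model has loss zero, so it minimizes $L$ over $\Theta_m$ for all large $m$. However, $d_1(G,\hat V)=1/2$. Thus both uniqueness and convergence fail in $d_1$.
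\end{example}

Step~1 of the original proof removes the mask by the factorization $\E[M^V_{k,j}\,e]=\E[M^V_{k,j}]\,\E[e]$, where $e$ is the error in coordinate $j$ at the $k$-th observation. This fails in the example. Whenever it is valid, we have $\tilde d_k\ge\min_j\E[M^V_{k,j}]\,d_k$, so Theorem~\ref{thm:main}(ii) already gives the original conclusions in $d_k$.

\subsection{Left Limits of the Conditional Expectation}\label{sec:left}

Suppose that \eqref{eq:def} is required at fixed times only. Then $\hat V$ need not minimize $\Psi$.

\begin{example}
Let all masks equal one and let $W$ be a Brownian motion. Put $V_t=\exp(W_u-u/2)$ with $u=t/(1-t)$ for $t<1$, and $V_1=0$. Then $V$ is continuous and $\E[V_t\mid\A_t]=\1_{\{t<1\}}=1-\tau(t)$, so $F$ can even be chosen smooth. This process has loss $1$, whereas $\Psi(0)=0$.
\end{example}

Condition \eqref{eq:def} costs no generality, because it enters only through Lemma~\ref{lem:orth}. Indeed, suppose that the original assumptions hold and that $\hat V$ does minimize $\Psi$. Then $\hat V$ is a nearest point to $V$ in the linear space $\{\eta\in\D:\|\eta\|<\infty\}$, which yields the identity of Lemma~\ref{lem:orth}. Moreover, $\hat V\in L^2(\mu)$ by Assumption~3 of \citet{heiss}, since
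\[
|\hat V_{t_k-}|^2\le2|\hat V_{t_{k-1}}|^2+2T\int_0^T\big|\partial_tF(u,\tau(u),\tilde U^{\le\tau(u)})\big|^2\,du .
\]
So our proof applies in every case of the original setting in which $\hat V$ is a minimizer at all.

\section{Conclusion}

The convergence of IO NJODEs reduces to a density statement in one $L^2$-space. Smooth functions of the truncated signature approximate the filter, and the model reproduces them through the fundamental theorem of calculus. Since the smoothing comes first, the derivative of the filter never appears. The construction uses the same latent dimension $d_V$ and the same identity readout as the original proof.

\appendix
\section{From Fixed Times to Observation Times}\label{app}

\begin{lemma}
Let $(V_t)_{t\le T}$ be uniformly integrable, and let $\hat V\in\D$ satisfy $\hat V_t=\E[V_t\mid\A_t]$ for every fixed $t$. Then \eqref{eq:def} holds.
\end{lemma}

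\begin{proof}
The argument for \eqref{eq:enlarge}, applied at a fixed time $t$, gives $\hat V_t=\E[V_t\mid\A_t\vee\Ob]$. On the event $\{t_l\le t<t_{l+1}\}\in\Ob$, the $\sigma$-algebras $\A_t\vee\Ob$ and $\mathcal H_l:=\A_{t_l}\vee\Ob$ have the same trace. We work on $\{k\le n\}\in\Ob$. It follows that
\[
\hat V_u=\E[V_u\mid\mathcal H_l]
\]
for every $\Ob$-measurable time $u\le T$ that takes countably many values and satisfies $t_l\le u<t_{l+1}$. Such times are independent of $V$, so the variables $V_u$ are uniformly integrable.

Choose such times with values in $T\mathbb Q$, tending to $t_k$ from the right for $l=k$ (with $u=T$ if $t_k=T$) and from the left for $l=k-1$. Then $V_u$ converges in $L^1$ and $\hat V_u$ converges pointwise. Therefore
\[
\hat V_{t_k}=\E[V_{t_k}\mid\mathcal H_k],\qquad \hat V_{t_k-}=\E[V_{t_k-}\mid\mathcal H_{k-1}].
\]
Conditioning on $\A_{t_k}\subseteq\mathcal H_k$ and on $\A_{t_k-}\subseteq\mathcal H_{k-1}$, respectively, gives \eqref{eq:def}.
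\end{proof}

\end{document}
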